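# A (3/2+ε)-Approximation Algorithm for Network Clustering Using Black Box Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with uncertain edges defines a random clustering of its vertices into connected components, and one would like to summarize this distribution by a single clustering. DuBois, Golbeck and Srinivasan measure a summary by its expected symmetric-difference distance to a random clustering. They show that one sample is a 3-approximation in expectation, for any distribution. We reduce the factor for this distance to $3/2+\varepsilon$, again in expectation and for any distribution given as a black box. On $n$ elements, our algorithm takes $O(\varepsilon^{-2}(n\log n+\log(1/\varepsilon)))$ samples and runs in polynomial time for every fixed $\varepsilon>0$. It rounds a linear program, using one of the samples to divide the rounding into regions that are each drawn once.

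## 1 Introduction

The links in a network are often known only up to a probability. In a social trust network, for instance, the trust between two people can be read as the probability that the edge between them is present [2]. Each outcome of the edges splits the network into connected components. Applications usually need one clustering, so it is natural to ask for the one that lies closest to these outcomes on average.

DuBois, Golbeck and Srinivasan [1] posed this problem for an arbitrary distribution on clusterings, accessed only by sampling. Their distance charges each cluster of the random outcome for its symmetric difference with the best cluster of the proposed solution. Their main result is that returning one sample gives expected cost at most three times the optimum.

No algorithm that takes one sample does better. To have a finite ratio on point masses it must return its sample, and an example in [1] shows that the factor 3 is then tight. The multiple-sample method of [1] increases the confidence in the answer, but does not lower the factor.

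In this paper we use additional samples and polynomial computation to reach $3/2+\varepsilon$. We align the samples fractionally by linear programming and then round. The standard rounding, which draws clusters independently, loses a factor of two on pairs that the program almost never separates. We instead let one sample divide the fractional solution into regions, and draw each region once, in random order. Clusters that this sample misses are adopted by regions with the help of a few more samples. Most of the fractional mass that joins a pair then lies in one region, and each other region precedes it only half of the time.

Section 3.1 defines the problem and states the theorem, and Section 3.2 gives the rounding. Sections 3.3 and 3.4 analyze it on a fixed list of samples. Section 3.5 transfers the guarantee to the black box, and Section 4 returns to networks.

## 2 Related Work

The closest work is [1], and we know of no published factor below 3 for its distance. That paper also proves a factor of 2 for the misclassification distance used by Balcan, Blum and Gupta [3]. We do not treat that second distance.

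Consensus clustering is more often studied with the distance that counts disagreeing pairs of elements [4], for which a $(1.21+\varepsilon)$-approximation was recently given [5]. Carmel, Das and Nguyen [6] combine several samples to improve on the single-sample bound for medians of rankings. These objectives differ from ours.

On a fixed list of samples, our problem is a special case of bipartite correlation clustering, with elements on one side and sampled clusters on the other. Ailon, Avigdor-Elgrabli, Liberty and van Zuylen [7] approximate that problem within 4, and Chawla, Makarychev, Schramm and Yaroslavtsev [8] within 3. Smaller factors are known on complete graphs [9, 10, 11, 12], but those analyses use an edge between every two vertices. We use instead that each sample partitions the elements.

Several of our tools are borrowed. Cohen-Addad, Lee and Newman [9] applied the Sherali–Adams hierarchy to correlation clustering. Removing correlations by conditioning is due to Barak, Raghavendra and Steurer [13] and Raghavendra and Tan [14]. Drawing groups until every item is covered is the rounding of Kleinberg and Tardos [15], used for clustering in [10, 11]. The saving from a random order follows the multiway cut algorithm of Călinescu, Karloff and Rabani [16]. Our contribution is the construction of the regions from samples and the analysis of drawing each once.

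## 3 The Algorithm

The algorithm takes $N$ samples, solves a linear program for them, and rounds the solution. Throughout, $y_+=\max(y,0)$.

### 3.1 Definitions and Formal Statement

The problem of [1] is as follows.

- A clustering is a partition of a set $U$ of $n\ge2$ elements.
- The distance between clusterings $X$ and $Y$ is
$$D_X(Y)=\sum_{s\in Y}\ \min_{x\in X\cup\{\emptyset\}}|s\triangle x|.$$
- A black box supplies independent samples $Y$ from a distribution on clusterings. We seek to minimize $\operatorname{cost}(X)=\mathbb E[D_X(Y)]$. Let $C$ be a minimizer and $\mathrm{OPT}=\operatorname{cost}(C)$.

**Theorem.** *For every $\varepsilon\in(0,1)$ there is a randomized algorithm that takes $O(\varepsilon^{-2}(n\log n+\log(1/\varepsilon)))$ samples, runs in expected time $(n/\varepsilon)^{O(\varepsilon^{-4})}$, and for every distribution returns a clustering $X$ with*
$$\mathbb E[\operatorname{cost}(X)]\le(3/2+\varepsilon)\,\mathrm{OPT}.$$

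Until Section 3.5, fix samples $Y_1,\dots,Y_N$ and write $\widehat{\operatorname{cost}}(X)=\frac1N\sum_iD_X(Y_i)$. We call the clusters of the samples *blocks*, and regard blocks of different samples as distinct. An *item* is an element or a block. Let $s_i(u)$ be the block of $Y_i$ containing $u$.

An equivalence relation $\sim$ on the items induces a clustering $X$ of $U$. Mapping each block to the set of elements in its class gives
$$D_X(Y_i)\le\sum_{u\in U}\Big(\mathbf 1[u\not\sim s_i(u)]+\big|\{s\in Y_i:\ s\ne s_i(u),\ s\sim u\}\big|\Big).\tag{1}$$
Call $\sim$ an *alignment* if no class contains two blocks of the same sample. The *mate* $\mu_i(v)$ of an item $v$ is then the block of $Y_i$ equivalent to $v$, or $\bot$ if there is none.

Every $X$ has an alignment attaining equality in (1). Put a block $s$ with a best cluster $x\in X$ if $|s\triangle x|<|s|$, and leave it alone otherwise. In the first case $s$ contains more than half of $x$, so two blocks of one sample never choose the same $x$.

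**The linear program.** Fix an integer $r\ge2$. The *features* of an alignment are the bits $\mathbf 1[v\sim v']$ and the mates $\mu_i(v)$. For each set of at most $10r^4$ features, the program has a probability distribution on their joint values. These distributions must agree on common features. They must also give probability zero to any violation of reflexivity, symmetry, transitivity, or the rule that $\mu_i(v)=s$ exactly when $v\sim s$ (for $s\in Y_i$).

We write $\mathbf P$ and $\mathbf E$ for probability and expectation in these local distributions, and reserve $\mathbb E$ for other random choices. Every calculation below involves at most $10r^4$ features at a time. Facts such as "equivalent items have equal mates" hold almost surely, as one sees by adjoining the few features needed to derive them.

Define
$$c_{ui}=\mathbf P[u\not\sim s_i(u)],\qquad e_{ui}=\mathbf P[\mu_i(u)\notin\{s_i(u),\bot\}],$$
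and let $\bar c_u,\bar e_u$ be their averages over $i$. The program minimizes $\sum_u(\bar c_u+\bar e_u)$. Every alignment gives a feasible solution, so an optimal solution satisfies
$$\sum_u(\bar c_u+\bar e_u)\le\widehat{\operatorname{cost}}(C).\tag{2}$$

### 3.2 Rounding by Regions

**Step 1: leaders.** Choose indices $j=i_0,i_1,\dots,i_r$ independently and uniformly from $\{1,\dots,N\}$. An *anchor* is a pair $(k,t)$ with $0\le k\le r$ and $t\in Y_{i_k}$. The *leader* $\Lambda(v)$ of an item is $(k,\mu_{i_k}(v))$ for the least $k$ with $\mu_{i_k}(v)\ne\bot$. If there is no such $k$, then $\Lambda(v)=\bot$. The leader is a function of at most $r+1$ features, and
$$\Lambda(v)=(k,t)\iff v\sim t\ \text{ and }\ \mu_{i_l}(t)=\bot\text{ for all }l<k.\tag{3}$$
Equivalent items have the same leader, and items with the same leader other than $\bot$ are equivalent.

**Step 2: regions.** For a block $s$ and $t\in Y_j$, put
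$$W(s)=\mathbf P[\mu_j(s)\ne\bot],\qquad A(s,t)=(2-W(s))\,\mathbf P[s\sim t].$$
Then $\sum_{t\in Y_j}A(s,t)=W(s)(2-W(s))\le1$, and $\sum_{s\in Y_i}A(s,t)\le2$ for every $i$.

Bipartite degree constraints with integer bounds define an integral polytope. For each $k\ge1$ we can therefore sample, in polynomial time, a partial map from $Y_{i_k}$ to $Y_j$ that sends $s$ to $t$ with probability $A(s,t)$ and sends at most two blocks to each $t$. If $s$ is sent to $t$, we say that $t$ *adopts* the anchor $(k,s)$.

The *region* of $t\in Y_j$ consists of $(0,t)$ and the anchors it adopts. Each remaining anchor is a region by itself. Thus each region $K$ has at most $2r+1$ anchors. Let $\Lambda_K(v)$ equal $\Lambda(v)$ if $\Lambda(v)\in K$, and $\bot$ otherwise.

**Step 3: draws.** Choose $m$ uniformly from $\{1,\dots,r^3\}$, and choose further independent uniform indices $l_1,\dots,l_m$. Let $\Theta_K$ list the mates of the blocks occurring in $K$, in all the samples indexed by $i_0,\dots,i_r,l_1,\dots,l_m$.

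A *draw* of $K$ first samples $\Theta_K$ from its local distribution. Each item $v$ then independently samples a value from the conditional law of $\Lambda_K(v)$ given $\Theta_K$. Items with the same value other than $\bot$ form a *group*.

We also give each item $v$ a *private region*. Its draw produces the group $\{v\}$ with probability $\mathbf P[\Lambda(v)=\bot]$, and nothing otherwise. For every item, the probabilities of being covered by the draws of the various regions now sum to one.

**Step 4: placement.** Draw every region once, in uniformly random order. Then draw uniformly random regions until all items have been covered. The draws are independent. Each item is placed in the first group containing it.

**Step 5: cleanup.** If an element was placed by a value whose conditional probability was below $1/r$, move it to a group of its own. Output the resulting clustering of $U$.

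### 3.3 The Chance of Separating One Pair

In Step 4, the fate of two items is decided by the first draw that covers either of them. We describe this abstractly.

A *race* is a finite list of nonnegative pairs $(\alpha_K,\gamma_K)$ with $\delta_K=\alpha_K+\gamma_K\le1$ and $\sum\delta_K\ge1$. Each entry independently reports "good" with probability $\alpha_K$, "bad" with probability $\gamma_K$, and nothing otherwise. The entries are read in random order, and the race *fails* if the first report is bad. If there is no report, it fails with probability $\sum\gamma_K/\sum\delta_K$. Generating the order by independent uniform times shows that the failure probability is
$$F=\sum_K\gamma_KI_K+\Pi\,\frac{\sum\gamma_K}{\sum\delta_K},\qquad I_K=\int_0^1\prod_{L\ne K}(1-y\delta_L)\,dy,\qquad \Pi=\prod_K(1-\delta_K).$$

We use the convex function
$$\chi(c)=\begin{cases}c^2+2c^3,&0\le c\le 1/2,\\ 5c/2-3/4,&1/2\le c\le1.\end{cases}$$

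**Claim 1.** *Suppose a race has $\sum\alpha_K=1-c$, $\sum\gamma_K=2c$, and $\gamma_K\le c$ for all $K$. Suppose one entry has $\delta_0=1-x$ and $\gamma_0=c-z$. Put $H_c(x)=(1-c-x)_+(1+x)$. Then*
$$F\le\frac32c+\frac{x-\chi(c)-zH_c(x)}5.$$

*Proof.* The case $c=0$ is immediate, so assume $c>0$. Write
$$p=1-c,\qquad J=\frac{2c}{1+c},\qquad w=(1-3c)_+.$$
Let $g_K=J\delta_K-\gamma_K$, so that $\sum g_K=0$. Since $\sum\delta_KI_K=1-\Pi$, we have $F=J-\sum g_KI_K$. Subtracting $\int_0^1\prod_L(1-y\delta_L)\,dy$ from every $I_K$ gives
$$F=J-\sum_Kg_K\delta_KQ_K,\qquad Q_K=\int_0^1y\prod_{L\ne K}(1-y\delta_L)\,dy.$$

The entries other than $0$ have total good mass $x-z\le x$ and total bad mass $c+z$. For each of them, $Q_K\le\int_0^1y(1-y\delta_0)\,dy=(1+2x)/6$, and
$$-g_K\delta_K=(1-J)\gamma_K^2+(1-2J)\alpha_K\gamma_K-J\alpha_K^2\le\frac J2(p\gamma_K+w\alpha_K).$$
For entry $0$ we have $g_0=\frac J2(p-2x)+z$. The other entries have total mass $c+x$, so
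$$\frac{(1+2p-2x)_+}6\le Q_0\le\int_0^1ye^{-(c+x)y}\,dy\le\frac12.\tag{4}$$

Now $J=3c/2-c^2/2+Jp^2/4$. It therefore suffices to prove $E\le T(c)$, where
$$E=\frac{Jp^2}4-\Big(\frac J2(p-2x)+z\Big)(1-x)Q_0+\frac J{12}\big(p(c+z)+wx\big)(1+2x)-\frac{x-zH_c(x)}5$$
and
$$T(c)=\frac{c^2}2-\frac{\chi(c)}5=\begin{cases}c^2(3-4c)/10,&c\le1/2,\\ 1/40+(c-1/2)^2/2,&c\ge1/2.\end{cases}$$
The function $T$ is nondecreasing. With $c,x,Q_0$ fixed, $E$ is affine in $z\in[0,c]$, so we need only check $z=0$ and $z=c$.

We will use $Jpc\le1/5$. This follows from $cp\le1/4$ when $c\le2/3$, and from $c^2p\le4/27$ otherwise.

*Case 1: $z=0$ and $x\le p/2$.* Insert the lower bound in (4) and expand:
$$E\le\frac J{12}\Big((2+9p+w)x-(6+6p-2w)x^2+4x^3\Big)-\frac x5.$$
Put $\ell=(2+9p+w)/12$ and $q=(6+4p-2w)/12$. Since $4x^3\le2px^2$, maximizing a quadratic gives
$$E\le\frac{(J\ell-1/5)_+^2}{4Jq}.$$
Here $\ell=p$ for $c\le1/3$, $\ell=(11-9c)/12$ for $c\ge1/3$, and $q\ge2/3$ for $c\le1/2$.

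- If $c\le1/8$, then $J\ell<1/5$ and $E\le0$.
- If $1/8\le c\le1/6$, then $J\ell\le0.24$ and $J\ge2/9$. So $E\le0.0027<T(1/8)$.
- If $1/6\le c\le1/2$, then $J\ell\le1/5+5c/12$. For the two forms of $\ell$, this says $145c^2-83c+12\ge0$ and $115c^2-73c+12\ge0$, and both discriminants are negative. Hence $E\le25c(1+c)/768$. This is at most $T(c)$, because the concave function $c(3-4c)/10-25(1+c)/768$ is positive at $1/6$ and $1/2$.
- If $c\ge1/2$, then $J\ell\le13/36$ and $Jq\ge4/9$. So $E<1/40$.

*Case 2: $z=0$ and $x\ge p/2$.* Put $h=2x-p$. Let $E_*$ be the value of the expression $E$ at $x=p/2$. It does not depend on $Q_0$, and Case 1 bounds it. The derivative of $(pc+wx)(1+2x)$ is at most $2pc+5w$ on $[0,1]$, so
$$E-E_*\le h\Big(\frac c2-\frac{ch}{2(1+c)}\Big)Q_0+\frac{Jh}{24}(2pc+5w)-\frac h{10}.$$
If $c\le1/3$, then $2pc+5w\le(1+c)(5-14c)$. With $Q_0\le1/2$, the right side is at most $h(2c/3-7c^2/6-1/10)\le0$.

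If $c\ge1/3$, then $c+x\ge2/3$, and (4) gives $Q_0\le\frac12-\frac29+\frac1{18}=\frac13$. Therefore
$$E-E_*\le\frac{(c-1/2)h}6-\frac{ch^2}{6(1+c)}\le\frac{(c-1/2)_+^2}8.$$
In both ranges, Case 1 yields $E\le T(c)$.

*Case 3: $z=c$ and $x\ge p$.* Here $H_c(x)=0$. Using $Q_0\ge0$,
$$E\le\frac{J(3-c)}{12}\,p+\Big(\frac{Jpc}3+\frac{Jw}4-\frac15\Big)x.$$
The function $J(3-c)$ increases with $c$. For $c\le1/3$ we get $E\le x(\frac19+\frac1{27}+\frac1{24}-\frac15)\le0$.

For $c\ge1/3$ we get $E\le p\big(J(3-c)/12-2/15\big)$. This is at most $p/180$ when $c\le1/2$, and at most $p/30\le1/60$ when $c\ge1/2$. Both are below $T(1/3)=1/54$.

*Case 4: $z=c$ and $x\le p$.* Now $H_c(x)=p-cx-x^2$. Insert the lower bound in (4), expand, and use $x^3\le px^2$. This gives
$$-\frac EJ\ge\frac3{20}+B_1x+B_2x^2,$$
where
$$B_1=\frac1{10c}-\frac{37}{30}+\frac{13}{30}(c+c^2)-\frac w{12},\qquad B_2=\frac{14}{15}+\frac c{10}-\frac w6.$$
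For $c\le1/5$, the coefficient $B_1$ decreases with $c$, so $B_1>-2/3$. Also $B_2\ge23/30$. The quadratic is then positive for $x\ge0$, and $E\le0$.

For $c\ge1/5$, the inequality $c^2\ge2c/3-1/9$ gives
$$B_1\ge2\sqrt{13/180}-\frac{13}{270}-\frac{38}{30}>-0.78.$$
Also $B_2>0.88$, so $E/J\le0.78^2/3.52-0.15<1/40$. Finally $T(c)/J\ge1/40$ in this range. For $c\le1/2$ this ratio equals $c(1+c)(3-4c)/20\ge0.026$, and for $c\ge1/2$ we have $T(c)\ge1/40$ and $J\le1$. ∎

We also need to know that Step 4 does not greatly favor any particular way of placing an element.

**Claim 2.** *Fix an element $u$. In each region $K$, mark some outcomes of a draw that cover $u$, with total probability $\pi_K$. Then $u$ is placed by a marked outcome with probability at most $\frac54\sum_K\pi_K$.*

*Proof.* Let $\delta_K$ be the probability that a draw of $K$ covers $u$, so $\sum\delta_K=1$. With $I_K$ and $\Pi$ as above, the probability in question is $\sum_K\pi_K(I_K+\Pi)$. For $h=1-\delta_K$ we have $I_K\le\int_0^1e^{-hy}dy\le1-h/3$ and $\Pi\le he^{-h}\le h-h^2/2$. Their sum is at most $11/9$. ∎

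### 3.4 Expected (3/2+ε)-Approximation on the Samples

Fix an element $u$, and abbreviate $s_i=s_i(u)$, $\bar c=\bar c_u$ and $\bar e=\bar e_u$. Let $i$ be a uniform index, independent of the algorithm. We bound the expected contribution of $u$ to (1).

The first task is to compare the independent choices inside a draw with the local distributions. Fix Steps 1 and 2. For a non-private region $K$ and a value $\lambda\in K\cup\{\bot\}$, define
$$Z=\mathbf 1[\Lambda_K(u)=\lambda],\quad Z_i=\mathbf 1[\Lambda_K(s_i)=\lambda],\quad M=\mathbf E[Z\mid\Theta_K],\quad P=\mathbf E[Z_i\mid\Theta_K].$$
For an anchor $\lambda$, let $B$ indicate that a block of $Y_i$ other than $s_i$ has leader $\lambda$. By (3), the only block of $Y_i$ that can have leader $(k,t)$ is $\mu_i(t)$, so $B\le1-Z_i$. Set $B=0$ for $\lambda=\bot$.

Write $\langle\cdot\rangle$ for the sum over $(K,\lambda)$ of the expectation over the local distribution and over $m,l_1,\dots,l_m,i$.

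**Claim 3.** *The following bounds hold:*

- (a) $\big\langle\,|\mathbf E[ZZ_i\mid\Theta_K]-MP|\,\big\rangle\le7\bar c/r$;
- (b) $\big\langle MP\,\mathbf 1[M<1/r]\big\rangle\le24\bar c/r$;
- (c) $\big\langle M\,\mathbf E[B\mid\Theta_K]\,\mathbf 1[M\ge1/r]\big\rangle\le\bar e+7\bar c/r$.

*Proof.* If $u\sim s_l$, then $Z=Z_l$ for all $(K,\lambda)$. Otherwise they differ for at most four pairs $(K,\lambda)$. Hence $\sum_{K,\lambda}\mathbf P[Z\ne Z_l]\le4c_{ul}$.

By (3), $\Theta_K$ determines the bit $Z_{l_1}$. Consequently
$$\langle|M-Z_{l_1}|\rangle\le4\bar c,\qquad\langle|P-Z_{l_1}|\rangle\le8\bar c.$$
Put $\xi=|M-Z_{l_1}|+|P-Z_{l_1}|$, so that $\langle\xi\rangle\le12\bar c$.

Let $M^+$ be the conditional expectation of $Z$ after we also reveal the mates in $Y_i$ of the blocks occurring in $K$. This information determines $Z_i$ and $B$. Let $V_m$ be $\langle M(1-M)\rangle$ with the value of $m$ fixed. Then $V_1\le4\bar c$. The index $i$ is distributed like one further index $l_{m+1}$, so the law of total variance gives
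$$\langle(M^+-M)^2\rangle=\frac1{r^3}\sum_{m=1}^{r^3}(V_m-V_{m+1})\le\frac{4\bar c}{r^3}.$$

The conditional covariance in (a) equals $\mathbf E[(M^+-M)(Z_i-P)\mid\Theta_K]$. Since $P(1-P)\le\xi$, Cauchy–Schwarz bounds (a) by $\sqrt{48}\,\bar c/r^{3/2}$.

If $M<1/r$, then $MP\le2\xi/r$ for either value of $Z_{l_1}$. This proves (b).

If $M\ge1/r$, then $\mathbf E[B\mid\Theta_K]\le1-P\le r\xi$, again for either value of $Z_{l_1}$. By Cauchy–Schwarz, the absolute conditional covariances of $Z$ and $B$ on this event total at most $\sqrt{48}\,\bar c/r$. The events $ZB=1$ are disjoint for different anchors, and each implies $\mu_i(u)\notin\{s_i,\bot\}$. So $\langle ZB\rangle\le\bar e$, which proves (c). ∎

The second task is to measure what adoption gains. Put $s=s_i$ and $t=s_j$, and write
$$c=c_{ui},\qquad c'=c_{uj},\qquad b=\mathbf P[u\sim s,\ u\not\sim t],$$
$$\beta=\mathbf P[u\sim s\text{ and }\Lambda(u)\text{ is adopted by }t].$$
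Thus $b$ is the mass joining $u$ to $s$ that $t$ itself misses, and $\beta$ is the part that the region of $t$ recovers. Let $\pi_\bot=\mathbf P[u\sim s,\ \Lambda(u)=\bot]$.

**Claim 4.** *Averaging over $i$ and Steps 1 and 2, we have $\mathbb E[\pi_\bot]\le2\bar c/r$ and*
$$\mathbb E[\beta]\ge\mathbb E[bH_c(c')]-\frac54\bar e-\frac{2\bar c}r.$$

*Proof.* The $r+2$ indices $i,i_0,\dots,i_r$ are exchangeable. For each position, consider the event that $u$ is equivalent to its own block at that position and has no mate at the others. These events are disjoint, and each has average probability $\mathbb E[\pi_\bot]$. Each implies $u\not\sim s_{i_0}$ or $u\not\sim s_{i_1}$. So $(r+2)\mathbb E[\pi_\bot]\le2\bar c$.

Let $\pi_{\rm out}$ be the probability that $u\sim s$ and that $u$ has a leader whose block does not contain $u$. Split this event according to the position $k\ge0$ of the leader, and exchange $i$ with $i_k$. The event becomes
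$$\Lambda(u)=(k,s_{i_k})\quad\text{and}\quad\mu_i(u)\notin\{s_i,\bot\}.$$
These events are disjoint for different $k$, so $\mathbb E[\pi_{\rm out}]\le\bar e$.

For $k\ge1$ let $b_k=\mathbf P[u\sim s_i,\ \Lambda(u)=(k,s_{i_k})]$. Then $\sum_{k\ge1}b_k=b-\pi_\bot-\pi_{\rm out}$. Exchanging $i$ and $i_k$ changes neither $b_k$ nor $t$. Since $A\le1$,
$$\mathbb E[\beta]\ge\sum_{k\ge1}\mathbb E[A(s_{i_k},t)\,b_k]=\sum_{k\ge1}\mathbb E[A(s,t)\,b_k]\ge\mathbb E[A(s,t)\,b]-\bar e-\frac{2\bar c}r.$$

It remains to bound $A(s,t)$. Let $a=\mathbf P[s\sim t]$ and $G=W(s)-a$. Transitivity gives $a\ge a_0:=(1-c-c')_+$. When $u\sim s$ these two items have the same mate in $Y_j$, so $G\le c+e_{uj}$. The function $a(2-a-G)$ increases on $[0,1-G]$, and $a\le1-G$. Hence
$$A(s,t)=a(2-a-G)\ge a_0(2-a_0-c-e_{uj})=H_c(c')-a_0e_{uj}.$$
Multiply by $b$ and use $a_0b\le(1-c')c'\le1/4$. ∎

We can now assemble the bound. Given Steps 1–3, the probability that Step 4 separates $u$ from $s$ is the failure probability of a race. A draw is good if it puts both in one group, and bad if it covers at least one of them and is not good.

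Compare this with an *ideal* race, defined as follows.

- A non-private region $K$ has $\alpha_K=\mathbf P[\Lambda_K(u)=\Lambda_K(s)\ne\bot]$ and $\gamma_K=\mathbf P[\Lambda_K(u)\ne\Lambda_K(s)]$.
- The private region of $v\in\{u,s\}$ has no good mass, and has bad mass $\mathbf P[\Lambda(v)=\bot,\ u\not\sim s]$.
- One additional entry has good mass $\pi_\bot$ and no bad mass.

In the actual race, a non-private region has good mass $\sum_{\lambda\in K}\mathbf E[MP]$ and bad mass $1-\sum_{\lambda\in K\cup\{\bot\}}\mathbf E[MP]$. By Claims 3(a) and 4, the entries of the two races differ by $O(\bar c/r)$ in total, in expectation. The same is true of their failure probabilities. Indeed, we can couple the reports entry by entry, and the ratio $\sum\gamma_K/\sum\delta_K$ is Lipschitz because its denominator is at least one.

In the ideal race the good mass totals $1-c$. Each bad event implies $u\not\sim s$, and at most two of them hold at once. So each bad mass is at most $c$, and their total is at most $2c$. Add purely bad entries, each of mass at most $c$, to make the total exactly $2c$. This can only increase the failure probability $F$.

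Apply Claim 1 with the region of $t$ as entry $0$. This region has
$$\alpha_0=1-c-b+\beta,\qquad\gamma_0\ge\mathbf P[u\sim t,\ u\not\sim s]=c-c'+b.$$
Thus $z\le c'-b$ and $x=b-\beta+z\le c'$. The function $H_c$ is nonincreasing and at most one, so
$$x-zH_c(x)\le b-\beta+z\big(1-H_c(c')\big)\le c'\big(1-H_c(c')\big)+bH_c(c')-\beta.$$
Claims 1 and 4 now give
$$\mathbb E[F]\le\frac32\bar c+\frac14\bar e+\frac15\,\mathbb E\Big[c'\big(1-H_c(c')\big)-\chi(c)\Big]+O(\bar c/r).\tag{5}$$

The remaining expectation is nonpositive. To see this, write $c=\sigma+d$ and $c'=\sigma-d$. Then
$$c'\big(1-H_c(c')\big)+c\big(1-H_{c'}(c)\big)=\begin{cases}2\sigma^2+4\sigma^3-(2-4\sigma)d^2,&\sigma\le1/2,\\ 2\sigma,&\sigma\ge1/2.\end{cases}$$
In both cases this is at most $2\chi(\sigma)\le\chi(c)+\chi(c')$. Since $i$ and $j$ are exchangeable, the assertion follows.

By Claims 2 and 3(b), Step 5 adds $O(\bar c/r)$ to the probability of separating $u$ from $s$. Next apply Claim 2 to each other block of $Y_i$, marking the outcomes that group it with $u$ by a value with $M\ge1/r$. By Claim 3(c), the expected number of such blocks in the final group of $u$ is at most $\frac54\bar e+O(\bar c/r)$.

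Together with (5), the expected contribution of $u$ to (1) is at most $\frac32(\bar c_u+\bar e_u)+O(\bar c_u/r)$. Summing over $u$ and using (2), the output satisfies
$$\mathbb E\big[\widehat{\operatorname{cost}}(X)\big]\le\Big(\frac32+O(1/r)\Big)\widehat{\operatorname{cost}}(C),\tag{6}$$
with an absolute implied constant.

### 3.5 From Multiple Samples to the Distribution

The optimum may be arbitrarily small, so an additive sampling error would not suffice. We estimate differences of costs instead.

**Claim 5.** *Let $\eta\in(0,1/2]$. For a suitable $N=O(\eta^{-2}(n\log n+\log(1/\eta)))$, with probability at least $1-\eta\,\mathrm{OPT}/n$ every clustering $X$ satisfies*
$$\operatorname{cost}(X)-\mathrm{OPT}\le\widehat{\operatorname{cost}}(X)-\widehat{\operatorname{cost}}(C)+\eta\big(\operatorname{cost}(X)+\mathrm{OPT}\big).$$

*Proof.* Let $\rho(X,Y)$ be the least number of single-element moves, into existing or new clusters, that turn $X$ into $Y$. This is a metric.

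The optimal assignment of blocks in Section 3.1 uses each cluster at most once, which has two consequences. First, one move in $X$ changes $D_X(Y)$ by at most two. Second, $\rho(X,Y)\le D_X(Y)$, since we need only move the elements lying outside the cluster assigned to their block.

Fix $X\ne C$. Put $\rho=\rho(X,C)$ and $\phi(Y)=D_X(Y)-D_C(Y)$. Then $|\phi|\le2\rho$, and the triangle inequality gives $\rho\le\operatorname{cost}(X)+\mathrm{OPT}$. Call the samples *misleading* for $X$ if their average of $\phi$ is below $\mathbb E[\phi]-\eta\rho$. For $N\ge8/\eta$, Hoeffding's inequality bounds the probability of this by $e^{-N\eta^2/32}$, even after conditioning on the value of any one sample.

Let $\pi=\Pr[Y\ne C]$, which is at most $\mathrm{OPT}$. If $\pi\ge\eta/4$, then $N\pi\ge1$. If $\pi<\eta/4$, then $\mathbb E[\phi]<\phi(C)+\eta\rho$, so misleading samples must include one different from $C$. In both cases the probability of being misled is at most $N\pi e^{-N\eta^2/32}$. There are at most $n^n$ clusterings, so it suffices to choose $N$ with $n^nNe^{-N\eta^2/32}\le\eta/n$. ∎

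To prove the theorem, let $\alpha=3/2+O(1/r)$ be the factor in (6), and let $\mathcal G$ be the event in Claim 5. It depends only on the samples. Since $\mathbb E[\widehat{\operatorname{cost}}(C)]=\mathrm{OPT}$, inequality (6) gives
$$\mathbb E\Big[\big(\widehat{\operatorname{cost}}(X)-\widehat{\operatorname{cost}}(C)\big)\mathbf 1_{\mathcal G}\Big]\le(\alpha-1)\,\mathrm{OPT}.$$
Every clustering has cost at most $n$. Therefore
$$\mathbb E[\operatorname{cost}(X)]\le\Big(\frac{\alpha+\eta}{1-\eta}+\eta\Big)\mathrm{OPT}.$$
Take $1/r$ and $\eta$ to be small constant multiples of $\varepsilon$. The linear program has size $(nN)^{O(r^4)}$. There are polynomially many regions, and each later draw in Step 4 covers a given item with probability one over their number. So the rounding also takes expected polynomial time, and the theorem follows. ∎

## 4 Trust Inference Application

In the trust model of [1, 2], each edge is present independently with a given probability, and the random clustering consists of the connected components. One pass over the edges produces a sample. For fixed $\varepsilon$, the theorem therefore gives a $(3/2+\varepsilon)$-approximation in expectation after $O(n\log n)$ passes and polynomial further work.

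The improvement applies within this model, since the tight example of [1] is itself a network: a single edge present with probability $1/k$. The optimum has cost $1/k$, while one sample has expected cost $3(k-1)/k^2$. Our proof never uses independence of the edges, so it also covers correlated trust values whenever they can be sampled.

We report no experiments. The linear program is far too large for the networks at which the one-pass algorithm is aimed, and the gain here is in the provable quality of the clustering.

## 5 Conclusion

We have shown that the clustering problem of DuBois, Golbeck and Srinivasan, under their symmetric-difference distance, can be approximated within $3/2+\varepsilon$ in expectation from black box samples, in polynomial time for fixed $\varepsilon$. We do not claim that $3/2$ is optimal. It remains to determine whether a smaller factor is possible, and whether this one can be reached in nearly linear time or with a number of samples independent of $n$.
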